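# Identification Invariant Reduction of Arbitrary Clusters in Causal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Merging a cluster of variables into one vertex preserves the identifiability of the remaining causal effects only for special clusters. We determine how far an arbitrary cluster can be reduced when it may be replaced by another graph. Every cluster with $k$ neighbors has a replacement with $2^{O(k)}$ vertices that preserves identifiability and nonidentifiability of all outside effects in every surrounding graph. If up to $m\le 2^{k/2}$ experiments may be combined, the worst-case size is $2^{\Theta(mk)}$. With arbitrarily many experiments it is doubly exponential in $k$. The lower bounds hold already for coherent clusters. For observational data in a fixed graph, we show that four laws characterize which families of effects among $k$ retained variables can be the identifiable ones. The size of the smallest graph with a given family is polynomially related to a monotone circuit complexity, and it is $2^{k/2+O(\log k)}$ in the worst case.

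## 1 Introduction

A causal graph often contains many measured variables that are neither treatments nor outcomes. They cannot simply be ignored, because the identifiability of the effects of interest may depend on them. It is natural to ask how much of their structure must be retained.

Several operations that shrink a graph have been studied. Latent projection (Verma, 1993) treats variables as unobserved, pruning (Tikka and Karvanen, 2018) removes irrelevant ones, and clustering merges a set of variables into one vertex. An effect that is identifiable in an acyclic clustered graph is identifiable in the original graph (Anand et al., 2023), but the converse can fail. An operation that preserves both identifiability and nonidentifiability is called *identification invariant*.

Tikka et al. (2023) gave conditions for the invariance of clustering a transit cluster, and Tabell et al. (2026a) extended them to several data sources. Nykänen et al. (2026) introduced the larger class of coherent clusters. They showed that clustering a plain, c-coherent or c-isolated cluster is *universally* identification invariant, meaning invariant for all effects among the outside variables. Tabell et al. (2026b) gave an algorithm that finds a subclass of the coherent clusters. These results describe clusters for which one vertex suffices. They do not tell whether other clusters have summaries of bounded size, or what such a summary must contain.

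In this paper we answer both questions. We show that every cluster has an invariant replacement whose size is bounded in terms of its boundary, and we prove lower bounds that apply to every method of reduction. Table 1 collects the bounds. They show that the number of data sources to be combined matters greatly: a cluster with a single child can require doubly exponentially many vertices for a single effect. We also characterize exactly which patterns of observational identifiability a cluster can produce.

| Data sources | Lower bound | Upper bound: fixed graph, $k$ outside vertices | Upper bound: all surrounding graphs, $k$ neighbors |
|---|---|---|---|
| observational | $\Omega(k^{-1/4}2^{k/2})$ | $O(k^22^{k/2})$ | $O(k^420^k)$ |
| at most $m$, $2\le m\le M$ | $\lfloor M/m\rfloor^m$ | $O(k^42^{(m+2)k})$ | $O(k^44^k5^{mk})$ |
| any number | $2^{\Omega(M)}$ | $2^{O(M)}$ | $2^{O(5^k)}$ |

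*Table 1: Worst-case number of vertices in an invariant reduction. Throughout, $M=\binom{k-1}{\lfloor (k-1)/2\rfloor}=\Theta(2^k/\sqrt k)$.*

The idea of replacing a subgraph by a small equivalent one comes from mimicking networks for cuts (Hagerup et al., 1998) and from protrusion replacement (Bodlaender et al., 2016). One step of our upper bound uses the rank-based method of Bodlaender et al. (2015). The counting and splitting arguments behind the exponent $k/2$ follow classical circuit theory (Shannon, 1949; Lupanov, 1958).

Section 2 fixes the notation, and Section 3 defines replacement. Section 4 presents the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in the appendices.

## 2 Notation and Definitions

A *causal graph* $\mathcal G$ is an acyclic directed mixed graph on a set $V$ of observed vertices. We call $v\to w$ an *edge* and $v\leftrightarrow w$ an *arc*. An arc represents an unobserved common parent. The subgraph induced by $W$ is $\mathcal G[W]$, and the set of ancestors $\mathrm{An}_{\mathcal G}(A)$ includes $A$.

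A nonempty set is *c-connected* if any two of its vertices are joined by a path of arcs inside the set. The *districts* of $W$ are its maximal c-connected subsets, that is, the maximal c-components of $\mathcal G[W]$.

**Definition 1 (Identification problem).** The *source* $Z\subseteq V$ consists of the distributions $p(x_{V\setminus Z}\mid \mathrm{do}(x_Z))$ for all values $x_Z$. The source $\emptyset$ is the observational distribution. A *problem* $(A,B,\mathcal Z)$ consists of disjoint sets $A,B\subseteq V$ and a nonempty family $\mathcal Z$ of sources. It is *identifiable* if $p(x_A\mid \mathrm{do}(x_B))$ is determined by these sources among the discrete structural causal models that induce $\mathcal G$ and satisfy $p(x_V)>0$.

We use the formulation of hedges as vertex sets given by Akbari et al. (2022).

**Definition 2 (Hedge).** A *hedge over* a c-connected set $F$ is a c-connected set $X\supsetneq F$ such that every vertex of $X\setminus F$ has a child in $X$. A source $Z$ *fails* for $F$ if $Z$ meets $F$ or some hedge over $F$ avoids $Z$.

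The following criterion is due to Lee et al. (2019) and, for positive distributions, Kivva et al. (2022). Its observational case is the hedge criterion of Shpitser and Pearl (2006).

**Proposition 3.** *Let $Y=\mathrm{An}_{\mathcal G[V\setminus B]}(A)$. The problem $(A,B,\mathcal Z)$ is nonidentifiable if and only if $Y$ has a district for which every source in $\mathcal Z$ fails.*

We often use the following observation:

$$\text{every hedge over a district of } Y \text{ contains a vertex of } B \text{ that has a child in } Y. \tag{2.1}$$

Indeed, the hedge has a vertex outside $Y$, because the district is maximal. A directed path in the hedge leads from this vertex to the district. Some edge of the path enters $Y$, and its tail must lie in $B$.

## 3 Replacement in Causal Graphs

We first separate a cluster from its surroundings.

**Definition 4 (Fragment and host).** A *fragment* $\mathcal T$ with *boundary* $K$ and *interior* $T$ is a causal graph on the disjoint union $K\cup T$ in which every edge and arc has an endpoint in $T$. A *host* is a causal graph on a set $O\supseteq K$ disjoint from $T$ whose union with $\mathcal T$ is acyclic. A problem in this union is an *outside problem* if $A$, $B$ and all its sources are subsets of $O$.

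Any cluster $T\subset V$ defines a fragment with host $\mathcal G[V\setminus T]$. Its boundary can be any set of outside vertices that contains the neighbors of $T$.

For $S\subseteq K$, let $\widehat S$ consist of $S$ and all vertices of $T$ that reach $S$ by a directed path lying in $T$ except for its last vertex. For $b,c\in K$, write $b\rightsquigarrow c$ if $b$ has a child in $T\cap\widehat{\{c\}}$. Fragments with the same relation $\rightsquigarrow$ have the same hosts, up to the names of the vertices.

**Definition 5 (Latent projection).** Let $K=V\setminus T$. The *latent projection* $\mathcal H$ of $\mathcal G$ on $K$ has an edge $b\to c$ if $b\to c$ or $b\rightsquigarrow c$ in $\mathcal G$. It has an arc between distinct $b$ and $c$ if $\widehat{\{b\}}$ and $\widehat{\{c\}}$ intersect or are joined by an arc.

One might hope to reduce every cluster by merging some of its parts and projecting out others. This fails even with two outside variables, as we show in Appendix A.

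**Lemma 6.** *Let $n\ge1$, and let $\mathcal G$ have the vertices $b=v_0,v_1,\dots,v_n,v_{n+1}=a$, the edges $v_i\to v_{i+1}$ and the arcs $v_i\leftrightarrow v_{i+2}$. Then $p(x_a\mid\mathrm{do}(x_b))$ is identifiable from observational data. It is nonidentifiable after any sequence of acyclic clusterings and latent projections within $\{v_1,\dots,v_n\}$ that reduces the number of vertices.*

We therefore allow the interior to be replaced by an arbitrary graph.

**Definition 7 (Replacement).** Let $m\in\{1,2,\dots,\infty\}$. A fragment $\mathcal T^*$ is an *$m$-replacement* for $\mathcal T$ if:

- it has the same boundary and the same relation $\rightsquigarrow$; and
- in every host, an outside problem with at most $m$ sources is identifiable with $\mathcal T$ if and only if it is identifiable with $\mathcal T^*$.

We denote by $N(k,m)$ the least number such that every fragment with $k$ boundary vertices has an $m$-replacement with at most that many interior vertices.

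Already a $1$-replacement is universally identification invariant in every host.

## 4 Identification Invariance of Replacement Operations

In this section we construct replacements, bound their size from below, and then treat observational data in a fixed graph more precisely. The proofs are in Appendix B.

**Theorem 8 (Replacement).** *For all $k\ge1$ and $m\in\{1,2,\dots,\infty\}$,*

$$N(k,m)=O\big(k^4\,4^k\min\{5^{mk},\,2^{5^k}\}\big).$$

*Such a replacement can be computed from the fragment alone, in time polynomial in this bound and in the size of the fragment.*

Nothing is assumed about the cluster. In particular, clustering it may create cycles. The proof records what the part of a hedge inside the fragment offers to the host. It reproduces each such offer by paths that a hedge can use only when the original part would be available.

If the host is fixed, fewer parts need to be recorded.

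**Corollary 9.** *Let $K$ be a set of $k$ vertices of a causal graph. There is a graph containing $K$, with $O(k^42^{(m+2)k})$ vertices, that gives the same answer to every problem on $K$ with at most $m$ sources. For $m=\infty$, there is one with $2^{O(M)}$ vertices.*

Next we turn to lower bounds. Following Nykänen et al. (2026), a cluster is *coherent* if each of its outside parents reaches each of its outside children by a directed path through the cluster. Here the unobserved parent behind an arc that leaves the cluster counts as an outside parent. They proved that one vertex suffices for a coherent cluster that no arc leaves.

A single such arc changes the answer. Let $K=\{b,a_1,\dots,a_{k-1}\}$, and let $\mathcal R$ be a family of nonempty subsets of $K\setminus\{b\}$. The graph $\mathcal G_{\mathcal R}$ consists of:

- vertices $t,t'$ with $b\leftrightarrow t$ and $b\to t'$, and with $t\to a_i$ and $t'\to a_i$ for all $i$;
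- for each $R\in\mathcal R$, a path of arcs from $t$ to $t'$ whose inner vertices are new vertices $w_{R,a}$, $a\in R$, with edges $w_{R,a}\to a$.

The vertices outside $K$ form a coherent cluster.

**Theorem 10 (Lower bounds).** *Let $k\ge5$.*

*(i) In $\mathcal G_{\mathcal R}$, the effect $p(x_A\mid\mathrm{do}(x_b))$, $A\subseteq K\setminus\{b\}$, is nonidentifiable from observational data if and only if $A$ contains a member of $\mathcal R$. For some $\mathcal R$, every causal graph giving the same answers has at least $\sqrt{M/2}$ vertices.*

*(ii) Let $2\le m\le M$. There is a graph consisting of a set $K=B\cup\{a\}$ of $k$ vertices and a coherent cluster whose only child is $a$, with the following property. Every causal graph that gives the same answers for $p(x_a\mid\mathrm{do}(x_B))$, for all families of at most $m$ sources contained in $B$, has at least $\lfloor M/m\rfloor^m$ vertices.*

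**Corollary 11.** *As $k\to\infty$, we have $N(k,m)=2^{\Theta(mk)}$ uniformly for $1\le m\le2^{k/2}$, and $N(k,\infty)=2^{2^{\Theta(k)}}$. For a fixed graph with $k$ outside vertices and arbitrarily many sources, the worst-case size is $2^{\Theta(2^k/\sqrt k)}$.*

In the rest of this section the data are observational and $K=V\setminus T$. Define

$$\mathcal I(\mathcal G)=\{S\subseteq K: p(x_S\mid\mathrm{do}(x_{K\setminus S}))\text{ is identifiable in }\mathcal G\}.$$

For disjoint $A,B\subseteq K$, the set $Y$ of Proposition 3 equals $\widehat S$, where $S=\mathrm{An}_{\mathcal H[K\setminus B]}(A)$. Hence $p(x_A\mid\mathrm{do}(x_B))$ is identifiable if and only if $S\in\mathcal I(\mathcal G)$. The pair $(\mathcal H,\mathcal I(\mathcal G))$ thus decides all outside effects. We determine which pairs occur.

**Definition 12 (Admissibility).** Let $\mathcal H$ be a causal graph on $K$. A family $\mathcal I$ of subsets of $K$ is *admissible* for $\mathcal H$ if:

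- (L1) $K\in\mathcal I$;
- (L2) if $S\in\mathcal I$, $S'\subseteq S$ and $\mathcal H$ has no edge from $S\setminus S'$ to $S'$, then $S'\in\mathcal I$;
- (L3) $S\in\mathcal I$ if and only if every district of $S$ in $\mathcal H$ belongs to $\mathcal I$;
- (L4) if $S,S'\in\mathcal I$, then $S\cap S'\in\mathcal I$.

**Theorem 13 (Laws of identifiability).** *There is a causal graph $\mathcal G$ with latent projection $\mathcal H$ and $\mathcal I(\mathcal G)=\mathcal I$ if and only if $\mathcal I$ is admissible for $\mathcal H$.*

Laws (L1)–(L3) reflect the c-factor identities of Tian and Pearl (2002), and (L4) parallels the existence of reachable closures (Richardson et al., 2023). The main content of the theorem is that there are no further laws. It thus describes exactly which sets of effects can become identifiable when additional variables are measured.

For an admissible family, let $\mathrm{cl}(S)$ be the smallest member that contains $S$. Each function $f_b(S)=[\,b\in\mathrm{cl}(S)\,]$ is monotone in the indicators $[\,v\in S\,]$. Let $s(\mathcal I)$ be the least positive integer $s$ such that each $f_b$ has a circuit with at most $s$ gates, the gates being binary ANDs and ORs of arbitrary fan-in. This quantity governs how far each individual graph can be reduced.

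**Theorem 14 (Smallest graph).** *Let $\mathcal I$ be admissible for $\mathcal H$, and let $n$ be the least number of vertices of a graph $\mathcal G$ as in Theorem 13. Then*

$$n=O(k^2s(\mathcal I))\qquad\text{and}\qquad s(\mathcal I)=O(kn^4).$$

**Corollary 15.** *For every causal graph and every set $K$ of $k$ vertices, some graph with $O(k^22^{k/2})$ vertices has the same latent projection on $K$ and the same identifiable effects on $K$. In the worst case, $\Omega(k^{-1/4}2^{k/2})$ vertices are needed.*

## 5 Demonstration

Consider $\mathcal G_{\mathcal R}$ with three outcomes and $\mathcal R=\{\{a_1,a_2\},\{a_2,a_3\}\}$. The cluster has six vertices. By Theorem 10, the effects of $b$ on each single outcome and on the pair $(a_1,a_3)$ are identifiable, while its effects on the other two pairs are not. Clustering produces a vertex that receives both an edge and an arc from $b$, so all these effects become nonidentifiable.

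Next suppose that a coarse model $\mathcal H$ consists of treatments $b_1,\dots,b_r$ and an outcome $a$, with $b_i\to a$ and $b_i\leftrightarrow a$ for each $i$. No effect of a nonempty set of treatments on $a$ is identifiable in $\mathcal H$. After further variables are measured, let $\mathcal B$ be the family of treatment sets $B$ for which $p(x_a\mid\mathrm{do}(x_B))$ is identifiable.

Every set that avoids $a$ belongs to $\mathcal I$ by (L1) and (L2). For the sets that contain $a$, only (L1) and (L4) impose constraints. By Theorem 13, the possible families $\mathcal B$ are therefore exactly those that contain $\emptyset$ and are closed under unions. For example, the joint effects of $(b_1,b_2)$ and of $(b_2,b_3)$ can be identifiable although no single treatment has an identifiable effect. In every such graph, the joint effect of $(b_1,b_2,b_3)$ is identifiable as well.

## 6 Discussion

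We showed that every cluster has an identification invariant summary whose size depends only on its boundary and on the number of data sources. In the worst case, the summary is exponential in the boundary for observational data and doubly exponential for unrestricted data fusion. Hence no invariant reduction of polynomial size can cover all coherent clusters, and restrictions such as those of Nykänen et al. (2026) are unavoidable if the reduced graph is to be small.

A replacement preserves the answer to an identification problem, but its vertices are not functions of the original variables. Unlike clustering, it does not provide the identifying functional by substitution. We also assumed that each source records all variables that it does not intervene on, so the partially overlapping sources of Tabell et al. (2026a) are not covered. The constant in the exponent of $N(k,m)$ remains open, as does an analogue of Theorem 13 for several sources.

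## Appendix A. Proofs for Section 3

**Proof of Lemma 6.** By (2.1), a hedge would contain $b$, and hence also its only child $v_1$. Arcs join indices of equal parity, so there is no hedge.

An acyclic clustering merges an interval of the directed path. Projecting out a vertex has the same result as merging it with its only child. Any sequence of these operations therefore merges intervals of $v_1,\dots,v_{n+1}$. The odd-indexed vertices are c-connected, and so are the even-indexed vertices other than $b$. After any merge, all vertices other than $b$ form one district of $Y$. Since $b$ has both an edge and an arc into this district, adding $b$ gives a hedge. ∎

## Appendix B. Proofs for Section 4

### Proof of Theorem 8

Put $d=\min\{5^{mk},2^{5^k}\}$. In the definitions of roots and partial hedges, districts and children refer to the fragment $\mathcal T$.

**Step 1: roots and tests.** A *root* is a pair $\rho=(S,F)$ with $S\subseteq K$, of one of three kinds:

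- the *empty* root $(\emptyset,\emptyset)$;
- an *outer* root, where $F$ is a nonempty union of districts of $\widehat S$, each of which meets $K$;
- an *inner* root, where $F$ is one district of $\widehat S$ that avoids $K$.

Roots of the first two kinds are determined by the sets $F\cap K\subseteq S$, so there are at most $3^k$ of them.

Let $C\subseteq K$ be nonempty. A *partial hedge* for $(\rho,C)$ is a set $X$ such that $F\subseteq X\subseteq K\cup T$, $X\cap K=C$, every district of $X$ meets $K$, and every vertex of $X\setminus(F\cup K)$ has a child in $X$. Partial hedges for $(\rho,C)$ are closed under unions. If one exists, let $X_{\rho,C}$ be the largest, and let $\pi_{\rho,C}$ be the partition of $C$ induced by its districts. Following children until $F\cup C$ is reached shows that

$$X_{\rho,C}\subseteq\widehat{S\cup C}. \tag{B.1}$$

A *test* is a triple $(C,E,\sigma)$, where $E\subseteq C$ and $\sigma$ is a partition of $C$. The root $\rho$ *passes* it if $X_{\rho,C}$ exists, every vertex of $E$ has a child in $X_{\rho,C}$, and the join $\sigma\vee\pi_{\rho,C}$ has one block.

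*Claim.* For each $S$, one can retain at most $d$ inner roots $(S,F)$ so that any set of at most $m$ tests passed by some inner root $(S,F')$ is passed by one retained root $(S,F)$.

To prove this, order $K$. Let $J$ be the set of triples $(C,E,L)$ with $E,L\subseteq C\subseteq K$, $C\ne\emptyset$ and $\min C\in L$. Then $|J|<5^k$. Define $u_\rho\in\mathbb F_2^J$ by setting $u_\rho(C,E,L)=1$ exactly when $X_{\rho,C}$ exists, every vertex of $E$ has a child in it, and $L$ is a union of blocks of $\pi_{\rho,C}$.

If the join of two partitions of $C$ has $j$ blocks, then exactly $2^{j-1}$ sets containing $\min C$ are unions of blocks of both. The indicator of passing $(C,E,\sigma)$ is therefore the sum modulo 2 of $u_\rho(C,E,L)$ over the unions $L\ni\min C$ of blocks of $\sigma$. This is the cut identity used by Bodlaender et al. (2015).

The indicator of passing at most $m$ given tests is thus a polynomial of degree at most $m$ in $u_\rho$. It is a linear function of the vector $w_\rho$ of squarefree monomials of degree at most $m$ in $u_\rho$. This vector has at most $\min\{(|J|+1)^m,2^{|J|}\}\le d$ coordinates. Among the inner roots with first entry $S$, retain a set whose vectors $w_\rho$ form a basis of the span of all their vectors. A linear function that does not vanish on the span is nonzero on a basis vector, which proves the claim.

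We also retain the empty root and all outer roots.

**Step 2: construction.** The interior $T^*$ of $\mathcal T^*$ consists of buffers, markers and wires.

*Buffers.* For each $v\in K$, add a vertex $v^\circ$ with the edge $v^\circ\to v$ and no arcs. Add $b\to c^\circ$ whenever $b\rightsquigarrow c$ in $\mathcal T$.

*Markers.* For each retained root $(S,F)$, each district $\Delta$ of $F$ and each $v\in S$, add a *marker for $v$*, whose only child is $v^\circ$. Join the markers belonging to the same root and the same $\Delta$ pairwise by arcs. If $\Delta$ meets $K$, choose one vertex $r_\Delta\in\Delta\cap K$ and join it to these markers by arcs.

*Wires.* A *gadget* is a pair $(\rho,C)$ such that $\rho$ is retained and $X_{\rho,C}$ exists. Its *targets* are the vertices of $C$ and the markers of $\rho$. Given an enumeration $y_1,\dots,y_q$ of the targets, a *wire* is a path $p_1\leftrightarrow\dots\leftrightarrow p_{3q}$ of new vertices in which $p_j$, $p_{j+q}$ and $p_{j+2q}$ have the single child $y_j$. An arc joins $p_{3q}$ to a vertex of $C$, called the *end* of the wire. The district of $X_{\rho,C}$ containing the end is the *support* of the wire. Each gadget receives the following wires, with arbitrary enumerations unless specified.

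1. For any two distinct $b,c\in C$ in one district of $X_{\rho,C}$, add a *link wire* with end $c$ and the arc $b\leftrightarrow p_1$.
2. For each $b\in C$ with a child in $X_{\rho,C}$, choose such a child $x$. Add a *child wire* whose support contains $x$, and the edge $b\to p_1$. By (B.1), $b\rightsquigarrow v$ for some $v\in S\cup C$. Let $y_1$ be $v$ if $v\in C$, and a marker for $v$ otherwise.
3. If $\rho$ is inner, add a *root wire* whose support contains $F$, and an arc between $p_1$ and a marker of $\rho$.

Edges inside $T^*$ go from wires to markers and from markers to buffers. The choice of $y_1$ ensures that $\rightsquigarrow$ is unchanged, so $\mathcal T^*$ is acyclic. The construction also gives the following property.

> (P) A path of arcs that joins two distinct vertices of $K$ through $T^*$ traverses either one link wire, or two root wires and some markers of one inner root. In both cases, the union of the supports of these wires is c-connected and contains the two vertices.

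There are at most $2^k(3^k+2^kd)$ gadgets. Each has $O(k^2)$ wires of length $O(k^2)$, and each root has at most $k^2$ markers. This gives the stated size. There are at most $3^k+2^k|T|$ roots in all. Each $X_{\rho,C}$ is found by deleting violating vertices from $C\cup T$ and checking that $F$ remains, and the bases are found by Gaussian elimination. This gives the running time.

**Step 3: districts.** Fix a host on $O$ and an outside problem $(A,B,\mathcal Z)$ with at most $m$ sources. Let $\mathcal G$ and $\mathcal G^*$ be the two unions, and let $Y$ and $Y^*$ be their sets from Proposition 3. Since $\rightsquigarrow$ is unchanged, $Y\cap O=Y^*\cap O$. With $S_0=Y\cap K$, we have $Y\cap(K\cup T)=\widehat{S_0}$.

A vertex of $T^*$ belongs to $Y^*$ exactly when its unique child does. Hence a wire of the gadget $((S,F),C)$ lies in $Y^*$ if and only if $S\cup C\subseteq S_0$. By (B.1),

$$\text{a wire contained in } Y^* \text{ has its end in } Y^* \text{ and its support in } \widehat{S_0}\subseteq Y. \tag{B.2}$$

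By (P) and (B.2), two vertices of $O$ in one district of $Y^*$ lie in one district of $Y$. Conversely, suppose that distinct $b,c\in K$ lie in one district $F$ of $\widehat{S_0}$ in $\mathcal T$. Then $((S_0,F),F\cap K)$ is a gadget, and its link wire between $b$ and $c$ lies in $Y^*$. Thus the districts $D$ of $Y$ that meet $O$ correspond bijectively to the districts $D^*$ of $Y^*$ that meet $O$, with $D\cap O=D^*\cap O$.

**Step 4: nonidentifiability in $\mathcal G$ implies nonidentifiability in $\mathcal G^*$.** Suppose that all sources fail for a district $D$ of $Y$. Let $\rho_D=(S_0,D\cap(K\cup T))$ if the second entry is nonempty, and let $\rho_D$ be the empty root otherwise. This is a root, and it is inner exactly when $D\subseteq T$.

A hedge $X$ over $D$ that meets $K$ defines a test $(C,E,\sigma)$ as follows. Let $C=X\cap K$, let $E$ consist of the vertices of $C\setminus D$ with no child in $X\cap O$, and let $\sigma$ be induced by the districts of $X\cap O$. The set $X\cap(K\cup T)$ is a partial hedge for $(\rho_D,C)$. It contains a child of each vertex of $E$, and together with $X\cap O$ it connects $C$. Hence $\rho_D$ passes the test.

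We now choose a retained root $\rho$ and a district $D^*$ of $Y^*$.

- If $D$ meets $O$, let $\rho=\rho_D$, and let $D^*$ correspond to $D$. The markers of $\rho$ lie in $Y^*$ and are adjacent to the vertices $r_\Delta\in D^*$, so they lie in $D^*$.
- If $D\subseteq T$, fix for each source a hedge over $D$ that avoids it. These hedges meet $K$ by (2.1). By the claim, a retained inner root $\rho=(S_0,F)$ passes all their tests. Let $D^*$ be the district containing its markers. If $D^*$ met $O$, it would contain a root wire of $\rho$. By (B.2), $F$ would then be joined to $K$ by arcs inside $\widehat{S_0}$, which is impossible for an inner root.

In both cases $D^*\cap O=D\cap O$. A source that meets $D$ therefore meets $D^*$. For any other source, let $X$ be a hedge over $D$ that avoids it, using the fixed hedge in the second case. If $X$ avoids $K$, then $X\subseteq O$ and $D^*=D$, so $X$ is also a hedge in $\mathcal G^*$. Otherwise $\rho$ passes the test $(C,E,\sigma)$ of $X$, and we put

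$$X^*=D^*\cup(X\cap O)\cup\{\text{vertices of the wires of }(\rho,C)\}.$$

Each wire vertex has its child in $C\cup D^*$. Each vertex of $(X\cap O)\setminus D^*$ has a child in $X\cap O$, or belongs to $E$ and has a child on a child wire.

Every district of $X\cap O$ meets $C$. The link wires join these districts together, because $\sigma\vee\pi_{\rho,C}$ has one block. Every wire is attached at its end, and $D^*$ either meets $X\cap O$ or is attached by the root wire. Hence $X^*$ is c-connected. Finally, $X^*\cap O=X\cap O$ meets $B$ and avoids the source. So $X^*$ is a hedge over $D^*$, and all sources fail for $D^*$.

**Step 5: hedges in $\mathcal G^*$.** Let $X^*$ be any hedge over a district $D^*$ of $Y^*$. Call a gadget *active* if all its targets lie in $X^*$. We record three facts.

(a) *Every marker in $X^*$ lies in $D^*$.* A buffer has no arcs and so is not in $X^*$. Hence a marker has no child in $X^*$.

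(b) *If $X^*$ contains the first vertex of a child wire, it contains the whole wire.* By (2.1), $X^*$ meets $O$, and every path of arcs from that vertex to $O$ traverses the wire.

(c) *A wire contained in $X^*$ but not in $D^*$ belongs to an active gadget.* It suffices to find $q$ consecutive wire vertices outside $D^*$, since their children lie in $X^*$ and exhaust the targets. If the wire lies in $Y^*$, it is disjoint from $D^*$. Otherwise some target $y_h$ is outside $Y^*$, and so are $p_h$, $p_{h+q}$ and $p_{h+2q}$. No path of arcs in $Y^*$ joins the two stretches between these three vertices, so $D^*$ misses one stretch. That stretch and $p_{h+q}$ give the required vertices.

**Step 6: nonidentifiability in $\mathcal G^*$ implies nonidentifiability in $\mathcal G$.** Suppose that all sources fail for a district $D^*$ of $Y^*$. We first find a district $D$ of $Y$ such that

$$D^*\cap O\subseteq D,\quad\text{and}\quad F\subseteq D\ \text{ for every retained root }(S,F)\text{ whose markers all lie in }D^*. \tag{B.3}$$

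Any such root has $S\subseteq S_0$ and hence $F\subseteq Y$. If it is outer, its vertices $r_\Delta$ lie in $D^*$.

*Case 1: $D^*$ meets $O$.* Let $D$ correspond to $D^*$. For an outer root, (B.3) follows from $r_\Delta\in D$. For an inner root, $D^*$ contains one of its root wires together with the end. By (B.2), the support of this wire lies in $D$, and it contains $F$.

*Case 2: $D^*\subseteq T^*$.* No source meets $D^*$, so there is a hedge $X^*$ over it. Take a directed path in $X^*$ from a vertex of $B$ to $D^*$. The vertex following its last vertex in $O$ is not a buffer, so it is the first vertex $p_1$ of a child wire. This wire lies in $X^*$ by (b). It is not contained in $D^*$, since otherwise its end would be in $D^*$ by (B.2). By (c), its gadget $(\rho_0,C)$ is active. By (a), all markers of $\rho_0$ lie in $D^*$.

The root $\rho_0$ is not outer, because $D^*$ contains no $r_\Delta$. Suppose that it is empty. Then the child $y_1$ of $p_1$ lies in $C\subseteq O$, so the chosen path stops at $p_1$. Thus $p_1\in D^*$, and $D^*$ is a subset of the wire. The vertex $y_1\in X^*\setminus D^*$ has a directed path to $D^*$, and $p_1$ is the only vertex of the wire with a parent. This gives a directed cycle through $p_1\to y_1$, a contradiction.

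Hence $\rho_0=(S,F)$ is inner. Since $D^*\subseteq T^*$, it contains no marker of another root. The district $D$ of $Y$ containing $F$ therefore satisfies (B.3).

In both cases $D$ was chosen independently of the sources. We show that each $Z\in\mathcal Z$ fails for it. We may assume that $Z$ avoids $D$. Then $Z$ avoids $D^*$, so some hedge $X^*$ over $D^*$ avoids $Z$. With activity referring to this hedge, put

$$X=D\cup(X^*\cap O)\cup\bigcup_{(\rho,C)\text{ active}}X_{\rho,C}.$$

The set $X\cap O=(D\cup X^*)\cap O$ avoids $Z$ and meets $B$. In particular, $X\ne D$.

Moreover, $X$ contains the support of every wire contained in $X^*$. This is clear if the gadget is active. Otherwise the wire lies in $D^*$ by (c), and its support lies in $D$ by (B.2) and (B.3).

A vertex of $(X\cap T)\setminus D$ belongs to $X_{\rho,C}$ for an active gadget with $\rho=(S,F)$. Here $F\subseteq D$ by (a) and (B.3), so the vertex has a child in $X_{\rho,C}$. A vertex of $(X\cap O)\setminus D$ lies in $X^*\setminus D^*$ and has a child in $X^*$. That child lies in $O$ or begins a child wire. In the latter case the wire lies in $X^*$ by (b), and its support supplies a child in $X$.

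It remains to show that $X$ is c-connected. By (P), $X^*\cap O$ lies in one district of $X$. For an active gadget, every district of $X_{\rho,C}$ meets $C\subseteq X^*\cap O$. In Case 1, $D$ meets $X^*\cap O$. In Case 2, $X^*$ contains a root wire of $\rho_0$ together with its end, and the support of this wire meets both $D$ and $X^*\cap O$.

Thus $X$ is a hedge over $D$ that avoids $Z$. Proposition 3 completes the proof. ∎

### Proof of Corollary 9

Take $O=K$, and change only the choice of retained inner roots. For each $S$ and each family of at most $m$ sources, retain one inner root $(S,F)$ such that all these sources fail for $F$, if there is one. This retains at most $2^{mk}$ roots for each $S$.

In Step 4, a district $D\subseteq T$ can now be exchanged for one whose root is retained, and we take $\rho=\rho_D$. The other steps hold for any choice of retained inner roots.

For $m=\infty$, retain for each $S$ one inner root for each occurring family of failing sources. Such a family is closed under subsets, because $F$ avoids $K$. The number of families of subsets of $K$ with this property is $2^{(1+o(1))\binom{k}{\lfloor k/2\rfloor}}=2^{O(M)}$ (Kleitman, 1969). ∎

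### Proof of Theorem 10

**(i)** If $R\subseteq A$ for some $R\in\mathcal R$, then $t$ and $t'$ lie in one district of $Y$. Adding $b$ gives a hedge.

Conversely, a hedge over a district of $Y$ contains $b$, its only child $t'$ and its only arc neighbor $t$. It contains no $a_i$, since these vertices have no arcs. Thus $t$ and $t'$ have no children in the hedge, and both lie in the district. One of the paths between them lies in $Y$, which means that $R\subseteq A$ for some $R\in\mathcal R$.

The $2^M$ families of sets of size $\lfloor(k-1)/2\rfloor$ give different collections of answers. There are at most $6^{n^2/2}$ causal graphs on $n$ labeled vertices, and smaller graphs can be padded with isolated vertices. If $n$ vertices always suffice, then $6^{n^2/2}\ge2^M$, so $n\ge\sqrt{M/2}$.

**(ii)** Let $j=\lfloor(k-1)/2\rfloor\ge2$. Choose $m$ disjoint classes, each consisting of $\lfloor M/m\rfloor$ subsets of $B$ of size $j$. A *transversal* $\mathcal C$ contains one set from each class.

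For each transversal, add a vertex $z_{\mathcal C}$ with the edge $z_{\mathcal C}\to a$ and arcs to all vertices of $B$. For each $C=\{c_1,\dots,c_j\}\in\mathcal C$, add a new chain with the following edges and arcs:

$$w_1\to\dots\to w_j\to z_{\mathcal C},\qquad w_i\leftrightarrow c_i\ \ (1\le i\le j),\qquad c_1\to w_2,\qquad c_i\to w_1\ \ (2\le i\le j).$$

Every new vertex reaches $a$ through new vertices, so the new vertices form a coherent cluster $T$. For the given effect, $Y=T\cup\{a\}$, and all its districts are singletons.

There is no hedge over $\{a\}$, since $a$ has no arcs. A hedge over $\{w_i\}$ would consist of ancestors of $w_i$. These lie in the union of its chain and $C$, where the arcs form a matching. The hedge would have to be $\{w_i,c_i\}$, but $c_i$ is not a parent of $w_i$.

A hedge over $\{z_{\mathcal C}\}$ contains a vertex of $B$ and a child of that vertex in the chain of some $C\in\mathcal C$. If the child is $w_1$, the hedge contains the whole chain. If it is $w_2$, the hedge contains $c_1$ and $w_2,\dots,w_j$. Since $c_i$ is the only arc neighbor of $w_i$, the hedge contains $C$ in both cases. Conversely, $C$, its chain and $z_{\mathcal C}$ form a hedge.

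For a family $\mathcal D$ of $j$-sets, the effect is therefore nonidentifiable from $\{B\setminus C:C\in\mathcal D\}$ exactly when $\mathcal D$ is contained in a transversal.

Now take any graph with the same answers. Its set $Y$ does not depend on the sources. For each transversal, Proposition 3 gives a district of $Y$ for which all $m$ corresponding sources fail. Two transversals cannot share such a district. Otherwise two distinct sources from one class would both fail for it, although together they identify the effect. Hence there are at least $\lfloor M/m\rfloor^m$ districts. ∎

### Proof of Corollary 11

The upper bounds are Theorem 8 and Corollary 9. For the lower bounds, use Theorem 10(i) when $m=1$. When $2\le m\le2^{k/2}$, use Theorem 10(ii) and $M/m\ge2^{k/2-O(\log k)}$. For arbitrarily many sources, use Theorem 10(ii) with $m=\lfloor M/2\rfloor$. ∎

### Proof of Theorem 13

**Necessity.** We first note that

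$$S\notin\mathcal I(\mathcal G)\iff\text{some hedge over a c-connected }F\subseteq\widehat S\text{ meets }K\setminus S. \tag{B.4}$$

The forward implication follows from Proposition 3 and (2.1). For the converse, the union of the hedge and the district of $\widehat S$ containing $F$ is a hedge over that district.

Law (L1) is immediate. A witness to $S\cap S'\notin\mathcal I(\mathcal G)$ in (B.4) is a witness for $S$ or for $S'$, which proves (L4).

For (L2), suppose that $S'\notin\mathcal I(\mathcal G)$. By (2.1), a hedge over a district of $\widehat{S'}$ contains a vertex $b\in K\setminus S'$ with an edge into $S'$ in $\mathcal H$. Then $b\notin S$, so $S\notin\mathcal I(\mathcal G)$ by (B.4).

For (L3), let $R$ range over the districts of $S$ in $\mathcal H$. The sets $\widehat R$ partition $\widehat S$, and no arc joins two of them. Their districts are therefore exactly the districts of $\widehat S$.

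**Sufficiency.** Let $\mathcal I$ be admissible. By (L1) and (L2), $\emptyset\in\mathcal I$, so no $f_b$ is constant. Take for each $f_b$ a monotone circuit with at most $s(\mathcal I)+1$ gates whose output is a gate. Start with $K$ and the arcs of $\mathcal H$, and add the following.

1. For each $v\in K$, add a buffer $v^\circ$ and a marker $z_v$ with $z_v\to v^\circ\to v$ and $z_v\leftrightarrow v$. For each edge $b\to c$ of $\mathcal H$, add $b\to c^\circ$.
2. A *layer* is a copy of the vertices and arcs of $\mathcal H$ in which the copy of each $v$ has the single child $v$. Add a layer $L$, and layers $L_v$ and $L^v$ for each $v\in K$. Write $L(v)$ for the copy of $v$ in $L$, and similarly for the other layers. For each $v$, add the arcs $L(v)\leftrightarrow z_v$, $L_v(v)\leftrightarrow z_v$ and $L^v(v)\leftrightarrow L(v)$.
3. For each edge $b\to c$ of $\mathcal H$, add a copy of the circuit for $f_b$. The input $[\,v\in S\,]$ is represented by $L_v(c)$.
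   - An OR gate is a new vertex $g$ with the arc $g\leftrightarrow L^b(c)$ and edges to the vertices representing its inputs.
   - An AND gate with inputs $h,h'$ is a new vertex $g$ with an auxiliary vertex $g'$, where $g\leftrightarrow g'\leftrightarrow L^b(c)$, $g\to h$ and $g'\to h'$.
   - An edge leads from $b$ to the output gate.

Call the result $\mathcal G$. Give the label $v$ to the vertex $v$, its buffer, its marker and its copies. Give the label $c$ to the new vertices of the circuit for $b\to c$. Edges from new vertices preserve labels and form no cycle. Edges from $K$ follow the edges of $\mathcal H$. Arcs join labels that are equal or joined by an arc in $\mathcal H$. Hence $\mathcal G$ is acyclic and has latent projection $\mathcal H$. It has $O(k^2s(\mathcal I))$ vertices.

*Sets outside $\mathcal I$ are outside $\mathcal I(\mathcal G)$.* Both families satisfy (L3), so it suffices to treat a set $R\notin\mathcal I$ that is c-connected in $\mathcal H$. Put $C=\mathrm{cl}(R)\ne R$. By (L3) and minimality, $C$ is c-connected. By (L2) and minimality, $C=\mathrm{An}_{\mathcal H[C]}(R)$. Thus every $b\in C\setminus R$ has a child $c(b)\in C$ in $\mathcal H$.

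Let $F=R\cup\{z_v:v\in R\}$, a c-connected subset of $\widehat R$. Let $X$ consist of:

- $F$ and $C$;
- the copies of $C$ in $L$, in $L_v$ for $v\in R$, and in $L^b$ for $b\in C\setminus R$;
- for each $b\in C\setminus R$, the gates of the circuit for $b\to c(b)$ that are true at $R$, with their auxiliary vertices.

The set $X$ is c-connected. Each copy has its child in $C$. Each included gate and auxiliary vertex has a child representing a true input, and this child lies in $X$. Each $b\in C\setminus R$ has its output gate in $X$, since $f_b(R)=1$. So $X$ is a hedge over $F$ that meets $K\setminus R$, and (B.4) applies.

*Sets in $\mathcal I$ are in $\mathcal I(\mathcal G)$.* Let $S\in\mathcal I$, and suppose that $X$ is a hedge over a district $D$ of $\widehat S$. Buffers have no arcs, so every marker $z_v\in X$ lies in $D$ and satisfies $v\in S$. By (2.1), $X$ contains some $b\in K\setminus S$. A child of $b$ in $X$ must be the output gate of the circuit for some edge $b\to c$.

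A path of arcs in $X$ from this gate to $b$ passes through a marker, so $D$ contains a marker. Every path of arcs from a new vertex of this circuit to a marker passes through $L^b(b)$, which is outside $\widehat S$. Thus no gate or auxiliary vertex of this circuit lies in $D$. Each one that lies in $X$ therefore has a child in $X$.

We show by induction that every input or gate of this circuit represented in $X$ is true at $S$. If $L_v(c)\in X$, then c-connectedness forces $z_v\in X$, so $v\in S$. An OR gate in $X$ has an input in $X$. If an AND gate $g$ is in $X$, then so is its only arc neighbor $g'$, and hence so are both inputs.

It follows that $f_b(S)=1$. Then $b\in\mathrm{cl}(S)=S$, a contradiction. ∎

### Proof of Theorem 14

The first bound was obtained in the preceding proof. For the second, let $\mathcal G$ realize $\mathcal I$ with $n$ vertices. Let $\Phi(S)$ consist of $S$ and all vertices of $K$ that lie in a hedge over a district of $\widehat S$. If $S\subseteq S'\in\mathcal I$, then $\Phi(S)\subseteq S'$ by (B.4). If $\Phi(S)=S$, then $S\in\mathcal I$ by (2.1). Hence $\mathrm{cl}=\Phi^k$.

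Given the indicators of sets $P$ and $Q$, a monotone circuit with $O(n^2)$ gates computes the vertices reachable from $P\cap Q$ inside $Q$ along arcs, or along reversed edges. Such circuits compute $\widehat S$ and, for each vertex $v$, its district $D_v$ in $\widehat S$. Here $D_v=\emptyset$ if $v\notin\widehat S$.

Starting from $Q=V$, alternately replace $Q$ by the vertices reachable from $D_v$ inside $Q$ along arcs and along reversed edges. This is the hedge hull procedure of Akbari et al. (2022). No step removes a vertex of a hedge over $D_v$, and a stable set is either $D_v$ or such a hedge. After $n$ rounds, $Q$ is therefore the union of $D_v$ and all hedges over it.

Doing this for every $v$ computes $\Phi$ with $O(n^4)$ gates, and hence $\mathrm{cl}$ with $O(kn^4)$ gates. Constants can be eliminated without adding gates. ∎

### Proof of Corollary 15

Split $K$ into parts $K_1$ and $K_2$ of size at most $\lceil k/2\rceil$. All indicators $[\,P\subseteq S\,]$ with $P\subseteq K_1$ or $P\subseteq K_2$ can be computed with one AND gate each. By monotonicity,

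$$f_b(S)=\bigvee_{P\subseteq K_1}\Big([\,P\subseteq S\,]\wedge\bigvee_{P'\subseteq K_2:\ f_b(P\cup P')=1}[\,P'\subseteq S\,]\Big).$$

Thus $s(\mathcal I)=O(2^{k/2})$, and Theorems 13 and 14 give the upper bound. The lower bound is Theorem 10(i). ∎
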